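\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ba}{\bm{\alpha}}

\title{A Primal Proof of Safe Screening and Pruning\\ for Graph Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgraph features provide an interpretable distance between graphs, but they are too
numerous to be optimized directly. The \emph{interpretable graph metric learning} (IGML)
of Yoshida, Takeuchi and Karasuyama discards most of them by safe screening, tree pruning
and working set selection. Its main theoretical result is that the optimal solution survives
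these reductions. We give a simpler, self-contained proof of this guarantee, with the
original constants and no additional hypotheses. The central regularization path bound
follows from convexity along the segment between two primal solutions, and all the safe
rules follow from one entrywise comparison of vectors. No Lagrangian, convex conjugate or
duality theorem is used. The same argument tightens the general pruning rule and repairs
the justification of the rule for the triplet loss.
\end{abstract}

\section{Introduction}

Graphs are a common representation of molecules and other structured objects, and many
learning methods need a distance between them. IGML \citep{ytk} learns such a distance by
giving each subgraph a non-negative weight. There are too many subgraphs to list, so the
method relies on rules that remove one subgraph, or a whole subtree of a mining tree, from
the optimization.

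The main result of \citet{ytk}, hereafter YTK, is that these rules preserve optimality. It is
stated in nine parts, their Theorems~4.1--4.9, and we prove all nine. The first eight show
that the optimal dual variable lies in certain spheres and deduce the safe rules, ending with
range-based safe pruning. The ninth is the convergence of the working set method. The
hardest step toward the safe rules is the \emph{regularization path bound} (RPB). YTK derive
the dual problem, test its optimality conditions at two rescaled points, and then eliminate the
primal variables by using multipliers and complementarity.

We work with the primal problem instead. The proof has the following features:
\begin{itemize}
\item The vector that the spheres must contain is the residual of the primal solution. Its
entries are non-negative convex functions of the weights. Together with convexity of the
penalty, this gives RPB in a few lines. The dual problem, the data matrix and the form of the
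penalty do not enter.
\item The residual is non-negative, so a row of the data matrix can be replaced by any vector
that dominates it entrywise. Screening, pruning and binary pruning then have the same
one-line proof, and no norm bound for the rows of descendants is required.
\item The dual objective occurs in only one theorem, whose statement involves it. No other
proof depends on that theorem.
\end{itemize}

Section~\ref{sec:related} describes earlier proofs and what we take from them.
Section~\ref{sec:form} sets up the problem, Section~\ref{sec:main} states the guarantee, and
Section~\ref{sec:ext} gives two extensions.

\section{Related Work}
\label{sec:related}

Safe screening is due to \citet{elghaoui}, and the duality gap sphere to \citet{fercoq}; see
also \citet{ndiaye}. Our proof of that sphere is the usual Fenchel--Young decomposition of the
gap, written out as a completion of squares.

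Spheres with the shape of RPB are known from sample screening for support vector machines.
\citet{wang} obtain one by adding two variational inequalities of the dual problem. The closest
argument to ours is Ball Test~1 of \citet{ogawa}, which adds two primal optimality conditions
in a space enlarged by a slack variable, so that the loss cancels. We borrow this cancellation.
However, these spheres enclose the weight vector and rely on a purely quadratic penalty. We
exchange the roles of the two terms: the penalty cancels, and the sphere encloses the residual.
The general correspondence between feature and sample screening is studied by \citet{tran26}.

The most unified treatment that we know is the RYU ball of \citet{ryu}. It lies inside the
duality gap sphere and reduces to RPB for a suitable reference pair. It covers every smooth
convex loss, but this route needs strong duality, subdifferential inversion, a refined
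Fenchel--Young inequality, and then an evaluation of the gap at the reference pair. Our proof
of RPB needs none of these steps.

Pruning of a feature tree was combined with safe screening by \citet{nakagawa}, and with working
sets by \citet{lemorvan}. Our termination proof is the classical descent argument for active set
methods \citep{lawson}. It replaces the passage in YTK to a constrained form of the dual problem.
From YTK we keep three elementary steps: the case distinction for binary features, the triangle
inequality for an inexact reference solution, and solving a rule for the regularization parameter.

\section{Formulation of the Problem}
\label{sec:form}

\subsection{Optimization Problem}

Write $[n]=\{1,\ldots,n\}$. Norms are Euclidean, and vector inequalities and
$[\,\cdot\,]_+=\max\{\cdot,0\}$ act entrywise. Graph $i\in[n]$ has subgraph features
$x_{i,k}\ge0$, $k\in[p]$. It also has a set $\cS_i$ of $K$ neighbors in its own class and a set
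$\cD_i$ of $K$ neighbors in other classes. The columns of $\bm C\in\RR^{p\times 2nK}$ and the
entries of $\bm t\in\RR^{2nK}$ are indexed by these pairs:
\begin{align*}
C_{k,il}&=(x_{i,k}-x_{l,k})^2, & t_{il}&=L && (l\in\cD_i),\\
C_{k,ij}&=-(x_{i,k}-x_{j,k})^2, & t_{ij}&=-U && (j\in\cS_i),
\end{align*}
where $L\ge U\ge0$. Define the \emph{residual} and the penalty by
\[
\ba(\bm m)\coloneqq 2[\bm t-\bm C^\top\bm m]_+,\qquad
R(\bm m)\coloneqq\bm 1^\top\bm m+\frac{\eta}{2}\|\bm m\|^2 .
\]
For $\lambda>0$, IGML is the problem
\begin{equation}\label{eq:primal}
\min_{\bm m\ge\bm 0}\ P_\lambda(\bm m)\coloneqq\frac14\|\ba(\bm m)\|^2+\lambda R(\bm m).
\end{equation}
The statements of YTK also refer to the maximizer over $\ba\ge\bm 0$ of
\[
D_\lambda(\ba)\coloneqq-\frac14\|\ba\|^2+\bm t^\top\ba-\frac{\lambda\eta}{2}\|\bm m_\lambda(\ba)\|^2,
\qquad
\bm m_\lambda(\ba)\coloneqq\frac{[\bm C\ba-\lambda\bm 1]_+}{\lambda\eta}.
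\]
We take $\eta>0$, as these formulas require. Then $P_\lambda$ is continuous and strongly convex,
so \eqref{eq:primal} has a unique solution $\bm m^\star$. We \emph{define}
$\ba^\star\coloneqq\ba(\bm m^\star)$. Theorem~\ref{thm:DGB} will confirm that this is the optimal
dual variable of YTK.

\subsection{Sub-problems and the Mining Tree}

The \emph{sub-problem} on $\cF\subseteq[p]$ is \eqref{eq:primal} with $m_k=0$ for $k\notin\cF$.
Its solution is also unique, and it equals $\bm m^\star$ whenever $\cF$ contains the support of
$\bm m^\star$.

\begin{lemma}\label{lem:opt}
A vector $\bm m\ge\bm 0$ supported on $\cF$ solves the sub-problem on $\cF$ if and only if
$m_k=\bm m_\lambda(\ba(\bm m))_k$ for all $k\in\cF$. In particular,
$\bm m^\star=\bm m_\lambda(\ba^\star)$.
\end{lemma}

The features are the nodes of a tree. We write $k'\supseteq k$ if $k'$ is $k$ or a descendant of
$k$. The only property of the tree that we use is the monotonicity assumed in IGML:
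\begin{equation}\label{eq:mono}
0\le x_{i,k'}\le x_{i,k}\qquad(k'\supseteq k,\ i\in[n]).
\end{equation}

\section{Optimality of the Reduced Problem}
\label{sec:main}

This section states the guarantee, and Table~\ref{tab:map} matches it with the original
statements. The appendix contains the complete proofs, which use no result from the cited papers.

\begin{table}[ht]
\centering
\caption{Parts of the guarantee and their proofs.}
\label{tab:map}
\begin{tabular}{l|l|l}
YTK & This paper & Argument\\ \hline
Theorem 4.1 & Theorem~\ref{thm:DGB} & completing squares\\
Theorems 4.2, 4.3 & Theorem~\ref{thm:RPB} & convexity on a primal segment\\
Theorems 4.4, 4.5 & Theorem~\ref{thm:safe} & dominating vector\\
Theorems 4.6--4.8 & Theorem~\ref{thm:range} & solving a linear inequality\\
Theorem 4.9 & Theorem~\ref{thm:WS} & primal descent
\end{tabular}
\end{table}

Fix a node $k$, and let $\bm\mu\in\RR^{2nK}$ have entries
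$\mu_{ih}\coloneqq\max\{x_{i,k},x_{h,k}\}^2$ for $h\in\cD_i\cup\cS_i$. IGML uses three
\emph{criteria}. Each consists of a function $a$, a number $b$, and \emph{target} features $k'$
that it tries to remove.
\begin{itemize}
\item[(S)] Screening, with target $k'=k$: \quad $a(\bm q)=\bm C_{k,:}\bm q$ and $b=\|\bm C_{k,:}\|$.
\item[(P)] Pruning, with targets $k'\supseteq k$: \quad
$a(\bm q)=\sum_{i}\sum_{l\in\cD_i}q_{il}\mu_{il}$ and $b=\|\bm\mu\|$.
\item[(B)] Pruning for features in $\{0,1\}$, with targets $k'\supseteq k$: \quad $b=\|\bm\mu\|$ and
\[
a(\bm q)=\sum_{i\in[n]}\max\Bigl\{\sum_{l\in\cD_i}q_{il}x_{l,k},\
x_{i,k}\Bigl[\sum_{l\in\cD_i}q_{il}-\sum_{j\in\cS_i}q_{ij}(1-x_{j,k})\Bigr]\Bigr\}.
\]
\end{itemize}
In (P) and (B), $a(\bm q)+rb$ is the quantity that YTK call $\mathrm{Prune}(k\,|\,\bm q,r)$.
Clearly $a(c\bm q)=c\,a(\bm q)$ for $c\ge0$. The next lemma lets us treat the three criteria together.

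\begin{lemma}[Dominating vector]\label{lem:dom}
For each criterion and each of its targets $k'$, there is a vector $\bm w$ such that
\[
\bm C_{k',:}\le\bm w^\top,\qquad \|\bm w\|\le b,\qquad
\bm w^\top\bm q\le a(\bm q)\le b\|\bm q\|\quad\text{for all }\bm q\in\RR^{2nK}.
\]
\end{lemma}

\subsection{Safe Screening}

\subsubsection{Sphere Bounds for the Residual}

The first sphere is the duality gap bound.

\begin{theorem}[DGB]\label{thm:DGB}
The vector $\ba^\star$ is the unique maximizer of $D_\lambda$ over $\ba\ge\bm 0$. For all
$\bm m\ge\bm 0$ and $\ba\ge\bm 0$,
\[
\|\ba-\ba^\star\|^2\le4\bigl(P_\lambda(\bm m)-D_\lambda(\ba)\bigr).
\]
\end{theorem}

The second sphere compares two parameters $\lambda_0,\lambda_1>0$, in either order. Let
$\bm m_s^\star$ and $\ba_s^\star$ be the solution and its residual for $\lambda_s$, and put
$\rho\coloneqq\lambda_1/\lambda_0$.

\begin{theorem}[RPB and Relaxed RPB]\label{thm:RPB}
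If $\|\ba_0-\ba_0^\star\|\le\epsilon$, then
\[
\Bigl\|\ba_1^\star-\frac{1+\rho}{2}\ba_0\Bigr\|
\le\frac{|1-\rho|}{2}\|\ba_0\|+\frac{1+\rho+|1-\rho|}{2}\,\epsilon .
\]
\end{theorem}
\noindent
The case $\epsilon=0$ is RPB. It says that $\ba_1^\star$ lies in the ball whose diameter joins
$\ba_0^\star$ to $\rho\ba_0^\star$. In practice, Theorem~\ref{thm:DGB} supplies $\epsilon$.

\subsubsection{Screening and Pruning Rules}

Any sphere containing $\ba^\star$ turns a criterion into a safe rule.

\begin{theorem}[SS and SP Rules]\label{thm:safe}
Let $\|\ba^\star-\bm q\|\le r$. For each criterion,
\[
a(\bm q)+rb\le\lambda\ \Longrightarrow\ m^\star_{k'}=0\ \text{ for every target }k'.
\]
\end{theorem}
\noindent
Criterion (S) gives safe screening (SS), while (P) and (B) give safe pruning (SP). The hypothesis
$\bm q\ge\bm 0$ of the original SP rule is not needed.

\subsubsection{Range-based Rules}

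With the sphere of Theorem~\ref{thm:RPB}, one evaluation certifies an interval of parameters.

\begin{theorem}[RSS and RSP]\label{thm:range}
Let $\|\ba_0-\ba_0^\star\|\le\epsilon$ and $0<\lambda\le\lambda_0$. For each criterion, the
denominator below is positive, and the solution $\bm m^\star$ for $\lambda$ satisfies
\[
\frac{\lambda_0\bigl(2\epsilon b+\|\ba_0\|b+a(\ba_0)\bigr)}{2\lambda_0+\|\ba_0\|b-a(\ba_0)}\le\lambda
\ \Longrightarrow\ m^\star_{k'}=0\ \text{ for every target }k'.
\]
\end{theorem}
\noindent
The criteria (S), (P) and (B) give, in this order, range-based safe screening (RSS), range-based
safe pruning (RSP), and RSP for binary features.

\subsection{Working Set Method}

The working set at $\bm m$ is $\cW(\bm m)\coloneqq\{k\mid\bm C_{k,:}\ba(\bm m)>\lambda\}$. By
Lemma~\ref{lem:dom}, it contains no target of a criterion with $a(\ba(\bm m))\le\lambda$. Thus it
can be computed with pruning.

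\begin{theorem}[Convergence of WS]\label{thm:WS}
Start from any $\cF_0\subseteq[p]$. For $s=0,1,\ldots$, let $\bm m^{(s)}$ solve the sub-problem on
$\cF_s$, and choose any $\cF_{s+1}\supseteq\cW(\bm m^{(s)})$. Then $\bm m^{(s)}=\bm m^\star$ after
finitely many steps.
\end{theorem}
\noindent
The choice $\cF_{s+1}=\cW(\bm m^{(s)})$ is the method of YTK. The theorem also covers the variant
analyzed in their appendix, which retains the indices with $\bm C_{k,:}\ba(\bm m^{(s)})=\lambda$.

\section{Extensions}
\label{sec:ext}

Only the proof of Lemma~\ref{lem:dom} looks at the entries of $\bm C$. Consequently,
Theorems~\ref{thm:safe} and~\ref{thm:range} hold for arbitrary $\bm C$ and $\bm t$, and for any
criterion with positively homogeneous $a$ that satisfies the conclusion of that lemma.

\subsection{A Tighter Pruning Rule}

The dominating vector for (P) in Appendix~\ref{app:dom} vanishes on same-class pairs. Both theorems
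therefore remain true for (P) with the smaller constant
\[
b=\Bigl(\sum_{i\in[n]}\sum_{l\in\cD_i}\max\{x_{i,k},x_{l,k}\}^4\Bigr)^{1/2}.
\]
In other words, the sum over $\cS_i$ can be deleted from the original general pruning rule.

\subsection{Triplet Loss}

For the triplet loss, $\bm t=\bm 1$ and $C_{k,ijl}=(x_{i,k}-x_{l,k})^2-(x_{i,k}-x_{j,k})^2$. Put
$w_{ijl}=\max\{x_{i,k},x_{l,k}\}^2$. Section~6.2 of YTK prunes when
$\bm w^\top\bm q+r\|\bm w\|\le\lambda$. Their route would require
$\|\bm C_{k',:}\|\le\|\bm w\|$, which can fail: a single triplet with features
$(x_i,x_j,x_l)=(0,1,0)$ at both $k$ and $k'$ has $C_{k',ijl}=-1$ and $w_{ijl}=0$. The rule is
nevertheless safe. By \eqref{eq:mono}, $\bm C_{k',:}\le\bm w^\top$ for all $k'\supseteq k$, so
Theorem~\ref{thm:safe} applies with $a(\bm q)=\bm w^\top\bm q$ and $b=\|\bm w\|$.

\section{Conclusions}

We proved the full optimality guarantee of IGML by elementary arguments on the primal problem.
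Convexity and non-negativity of the residual give the regularization path bound, and non-negativity
also reduces pruning to screening with a dominating vector. We have not measured the effect of the
tighter pruning rule on running time.

\begin{thebibliography}{99}

\bibitem[El~Ghaoui et~al.(2010)]{elghaoui}
El~Ghaoui, L., Viallon, V., and Rabbani, T. (2010).
Safe feature elimination for the LASSO and sparse supervised learning problems.
arXiv:1009.4219.

\bibitem[Fercoq et~al.(2015)]{fercoq}
Fercoq, O., Gramfort, A., and Salmon, J. (2015).
Mind the duality gap: safer rules for the Lasso. In \emph{Proc.\ ICML}.

\bibitem[Lawson and Hanson(1974)]{lawson}
Lawson, C.~L. and Hanson, R.~J. (1974).
\emph{Solving Least Squares Problems}. Prentice-Hall.

\bibitem[Le~Morvan and Vert(2018)]{lemorvan}
Le~Morvan, M. and Vert, J.-P. (2018).
WHInter: A working set algorithm for high-dimensional sparse second order interaction models.
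arXiv:1802.05980.

\bibitem[Nakagawa et~al.(2016)]{nakagawa}
Nakagawa, K., Suzumura, S., Karasuyama, M., Tsuda, K., and Takeuchi, I. (2016).
Safe pattern pruning: An efficient approach for predictive pattern mining.
arXiv:1602.04548.

\bibitem[Ndiaye et~al.(2017)]{ndiaye}
Ndiaye, E., Fercoq, O., Gramfort, A., and Salmon, J. (2017).
Gap safe screening rules for sparsity enforcing penalties.
\emph{Journal of Machine Learning Research}, 18(128).

\bibitem[Ogawa et~al.(2014)]{ogawa}
Ogawa, K., Suzuki, Y., Suzumura, S., and Takeuchi, I. (2014).
Safe sample screening for support vector machines. arXiv:1401.6740.

\bibitem[Tran(2026)]{tran26}
Tran, T.-L. (2026).
On the duality between feature and sample screening. arXiv:2609.02418.

\bibitem[Tran et~al.(2023)]{ryu}
Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. (2023).
One to beat them all: ``RYU'' -- a unifying framework for the construction of safe balls.
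arXiv:2312.00640.

\bibitem[Wang et~al.(2013)]{wang}
Wang, J., Wonka, P., and Ye, J. (2013).
Scaling SVM and least absolute deviations via exact data reduction. arXiv:1310.7048.

\bibitem[Yoshida et~al.(2021)]{ytk}
Yoshida, T., Takeuchi, I., and Karasuyama, M. (2021).
Distance metric learning for graph structured data.
\emph{Machine Learning}, 110. arXiv:2002.00727.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:opt}}

The convex function $P_\lambda$ is differentiable, with gradient $\lambda\eta(\bm m-\bm v)$, where
$\bm v=(\bm C\ba(\bm m)-\lambda\bm 1)/(\lambda\eta)$. Hence $\bm m$ solves the sub-problem exactly
when, for every $k\in\cF$, we have $m_k\ge v_k$ with equality if $m_k>0$. Since $m_k\ge0$, this
means $m_k=[v_k]_+$. \qed

\section{Proof of Lemma~\ref{lem:dom}}
\label{app:dom}

Abbreviate $x_i=x_{i,k}$ and $z_i=x_{i,k'}$, so that $0\le z_i\le x_i$. Below, $l\in\cD_i$ and
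$j\in\cS_i$.

For (S), take $\bm w^\top=\bm C_{k,:}$. For (P), take $(w_{il},w_{ij})=(\mu_{il},0)$, which dominates
the row because $(z_i-z_l)^2\le\mu_{il}$ and $C_{k',ij}\le0$. In both cases
$a(\bm q)=\bm w^\top\bm q$ and $\|\bm w\|\le b$, and the Cauchy--Schwarz inequality gives
$a(\bm q)\le b\|\bm q\|$.

For (B), define for each $\bm\sigma\in\{0,1\}^n$ a vector $\bm w^\sigma$ by
\[
(w^\sigma_{il},w^\sigma_{ij})=
\begin{cases}
(x_l,\ 0) & \text{if }\sigma_i=0,\\
(x_i,\ x_i(x_j-1)) & \text{if }\sigma_i=1.
\end{cases}
\]
Then $a(\bm q)=\max_{\sigma}\bm q^\top\bm w^\sigma$ and $|w^\sigma_{ih}|\le\mu_{ih}$. Thus
$\|\bm w^\sigma\|\le b$ and $a(\bm q)\le b\|\bm q\|$. The choice $\bm\sigma=\bm z$ dominates the row.
Indeed, if $z_i=0$, the entries of the row are $(z_l,-z_j)\le(x_l,0)$. If $z_i=1$, then $x_i=1$ and
they are $(1-z_l,z_j-1)\le(1,x_j-1)$. \qed

\medskip\noindent
\emph{Remark.} Lemmas~4.1 and~4.2 of YTK, which we do not need, follow as well. Since
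$|C_{k',ih}|\le\mu_{ih}$, in (P) and (B) we have
$\bm C_{k',:}\bm q+r\|\bm C_{k',:}\|\le a(\bm q)+rb$ for $\bm q\ge\bm 0$ and $r\ge0$.

\section{Proof of Theorem~\ref{thm:DGB} (DGB)}

Let $E(\bm y,\bm z)=\|\bm y\|^2-2\bm y^\top\bm z+\|[\bm z]_+\|^2$. Then $E([\bm z]_+,\bm z)=0$, and
$E(\bm y,\bm z)\ge\|\bm y-[\bm z]_+\|^2$ for $\bm y\ge\bm 0$ because $\bm z\le[\bm z]_+$.
Given $\ba\ge\bm 0$, put $\bm u=2(\bm t-\bm C^\top\bm m^\star)$ and
$\bm v=(\bm C\ba-\lambda\bm 1)/(\lambda\eta)$. We have $[\bm u]_+=\ba^\star$ and
$\bm t^\top\ba-\lambda\bm 1^\top\bm m^\star=\frac12\bm u^\top\ba+\lambda\eta\,\bm v^\top\bm m^\star$.
Therefore
\[
P_\lambda(\bm m^\star)-D_\lambda(\ba)
=\frac14E(\ba,\bm u)+\frac{\lambda\eta}{2}E(\bm m^\star,\bm v)
\ge\frac14\|\ba-\ba^\star\|^2 .
\]
At $\ba=\ba^\star$, Lemma~\ref{lem:opt} gives $\bm m^\star=[\bm v]_+$, so both $E$ terms vanish. Hence
$\ba^\star$ is the unique maximizer of $D_\lambda$. The bound follows from
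$P_\lambda(\bm m)\ge P_\lambda(\bm m^\star)$. \qed

\section{Proof of Theorem~\ref{thm:RPB} (RPB and Relaxed RPB)}

Put $\bm d=\ba_1^\star-\ba_0^\star$ and $\Delta=R(\bm m_1^\star)-R(\bm m_0^\star)$. For $\tau\in[0,1]$,
the point $\bm m=(1-\tau)\bm m_0^\star+\tau\bm m_1^\star$ is feasible. Convexity gives
$\bm 0\le\ba(\bm m)\le\ba_0^\star+\tau\bm d$ and $R(\bm m)\le R(\bm m_0^\star)+\tau\Delta$, so
\[
0\le P_{\lambda_0}(\bm m)-P_{\lambda_0}(\bm m_0^\star)
\le\tau\Bigl(\frac12\bm d^\top\ba_0^\star+\lambda_0\Delta\Bigr)+\frac{\tau^2}{4}\|\bm d\|^2 .
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ gives the second inequality below. Exchanging the
indices $0$ and $1$, which negates $\bm d$ and $\Delta$, gives the first:
\[
\frac{\bm d^\top\ba_1^\star}{\lambda_1}\le-2\Delta\le\frac{\bm d^\top\ba_0^\star}{\lambda_0}.
\]
Consequently
\[
0\ge(\ba_1^\star-\ba_0^\star)^\top(\ba_1^\star-\rho\ba_0^\star)
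=\Bigl\|\ba_1^\star-\frac{1+\rho}{2}\ba_0^\star\Bigr\|^2-\Bigl\|\frac{1-\rho}{2}\ba_0^\star\Bigr\|^2,
\]
which is the case $\epsilon=0$. Replacing $\ba_0^\star$ by $\ba_0$ moves the center by at most
$(1+\rho)\epsilon/2$ and changes the radius by at most $|1-\rho|\epsilon/2$. The triangle inequality
gives the general case. \qed

\section{Proof of Theorems~\ref{thm:safe} (SS and SP) and~\ref{thm:range} (RSS and RSP)}

Let $k'$ be a target and take $\bm w$ from Lemma~\ref{lem:dom}. Because $\ba^\star\ge\bm 0$,
\[
\bm C_{k',:}\ba^\star\le\bm w^\top\ba^\star\le\bm w^\top\bm q+r\|\bm w\|\le a(\bm q)+rb\le\lambda .
\]
So $m^\star_{k'}=0$ by Lemma~\ref{lem:opt}, which proves Theorem~\ref{thm:safe}.

For Theorem~\ref{thm:range}, apply Theorem~\ref{thm:RPB} with $\lambda_1=\lambda\le\lambda_0$. It
provides the center $\bm q=\frac{\lambda_0+\lambda}{2\lambda_0}\ba_0$ and the radius
$r=\frac{\lambda_0-\lambda}{2\lambda_0}\|\ba_0\|+\epsilon$. After multiplication by $2\lambda_0$, the
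condition $a(\bm q)+rb\le\lambda$ reads
\[
\lambda_0\bigl(2\epsilon b+\|\ba_0\|b+a(\ba_0)\bigr)\le\lambda\bigl(2\lambda_0+\|\ba_0\|b-a(\ba_0)\bigr).
\]
The last factor is at least $2\lambda_0$ by Lemma~\ref{lem:dom}, so we may divide by it. \qed

\section{Proof of Theorem~\ref{thm:WS} (Convergence of WS)}

Write $\bm m=\bm m^{(s)}$ and $\bm y=\bm m_\lambda(\ba(\bm m))$. The support of $\bm y$ is
$\cW(\bm m)\subseteq\cF_{s+1}$. By Lemma~\ref{lem:opt}, each $m_k$ is $y_k$ or $0$, so $\bm m$ is
feasible for the sub-problem on $\cF_{s+1}$. Suppose that it also solves this sub-problem. Then
$\bm m$ and $\bm y$ agree on $\cF_{s+1}$ and vanish elsewhere. Thus $\bm m=\bm y$, and
Lemma~\ref{lem:opt} with $\cF=[p]$ gives $\bm m=\bm m^\star$.

Hence $P_\lambda(\bm m^{(s+1)})<P_\lambda(\bm m^{(s)})$ as long as $\bm m^{(s)}\ne\bm m^\star$. The value
$P_\lambda(\bm m^{(s)})$ is determined by $\cF_s$, and $[p]$ has finitely many subsets, so this decrease
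cannot continue forever. \qed

\end{document}
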